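# A SHORT PROOF OF THE BAHADUR REPRESENTATION FOR CONVEX *M*-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of Niemiro's almost sure representation of $M$-estimators with a convex criterion. It requires neither truncation nor uniform approximation of the subgradient. It also lowers the moment assumption to one that does not depend on the dimension.

*Key words and phrases.* Bahadur representation, $M$-estimation, convexity, subgradient, moment conditions.

## 1. Introduction

The main theorem of Niemiro (1992), his Theorem 5, approximates the minimizer of a convex empirical criterion by an average of independent and identically distributed (iid) vectors, with an explicit almost sure error. It extends the representation of sample quantiles due to Bahadur (1966). Bose (1998) carried it over to $U$-statistics, and He and Shao (1996) obtained sharp representations for general $M$-estimators under different hypotheses. For the version in probability there are short convexity proofs [Pollard (1991), Niemiro (1992), Hjort and Pollard (1993)]. These compare values of the criterion, which turns an error $\eta$ in the criterion into an error $\sqrt\eta$ in the minimizer, so they do not give the rate in question. More recent work concerns tail bounds [Ferger (2023)] and limit laws under constraints [Brunel (2025)]. We know of no earlier proof of the almost sure theorem that is simpler than the original.

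That proof rests on two technical results. One is a deviation inequality for triangular arrays, obtained by truncation. The other extends an estimate of the subgradient from a triangulation to a whole ball. We dispense with both. The first gives way to Markov's inequality for a product of positive factors, a device adapted from Catoni (2012). The second is unnecessary, because a candidate minimizer can be ruled out by one subgradient inequality, taken halfway between the candidate and the linear approximation. Section 3 states the theorem, Section 4 contains the entire proof, and Section 5 shows that the resulting moment threshold cannot be lowered.

## 2. Definitions and assumptions

Let $Z,Z_1,Z_2,\dots$ be iid elements of a measurable space. Let $f(\alpha,z)$, $\alpha\in\mathbf R^d$, be real-valued and measurable in $z$, and put

$$Q(\alpha)=\mathbf Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$

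We label the conditions as in Niemiro (1992); his condition (v) plays no role here. The first three are assumed throughout.

- (i) Each function $f(\cdot,z)$ is convex.
- (ii) Each variable $f(\alpha,Z)$ is integrable.
- (iii) $Q$ has exactly one minimizer, $\alpha_*$.

Let $\alpha_n$ be any minimizer of $Q_n$, with $\alpha_n=\infty$ if there is none. Let $g(\alpha,z)$ be a subgradient of $f(\cdot,z)$ at $\alpha$, measurable in $z$. The definition of a subgradient, applied at $\beta$ and at $\alpha$, gives

$$(\alpha-\beta)^{\mathrm T}g(\beta,z)\le f(\alpha,z)-f(\beta,z)\le(\alpha-\beta)^{\mathrm T}g(\alpha,z).\tag{2.1}$$

The remaining conditions involve two exponents, $r$ and $s$. Here $|\cdot|$ is the Euclidean norm (the operator norm for matrices) and $\mathbf D$ denotes differentiation.

- (iv) $\mathbf E|g(\alpha,Z)|^r$ is finite for every $\alpha$ near $\alpha_*$.
- (vi) $\mathbf DQ$ exists near $\alpha_*$ and has a positive definite derivative $H$ at $\alpha_*$.
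- (vii) $|\mathbf DQ(\alpha)-H(\alpha-\alpha_*)|=O(|\alpha-\alpha_*|^{(3+s)/2})$ as $\alpha\to\alpha_*$.
- (viii) $\mathbf E|g(\alpha,Z)-g(\alpha_*,Z)|^2=O(|\alpha-\alpha_*|^{1+s})$ as $\alpha\to\alpha_*$.

Write $S_n=\sum_{i=1}^ng(\alpha_*,Z_i)$. The word *eventually* will mean "with probability 1, for all sufficiently large $n$."

## 3. Main result

**THEOREM 1.** *Let* (iv), (vi), (vii) *and* (viii) *hold with $0\le s<1$ and $r>4/(1-s)$. Then $Q_n$ eventually attains its minimum, and almost surely*

$$\sqrt n\,(\alpha_n-\alpha_*)=-H^{-1}\frac{S_n}{\sqrt n}+O\Big(n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4}\Big).\tag{3.1}$$

Niemiro's Theorem 5 has the same conclusion. It assumes (vi)–(viii), together with boundedness of $\mathbf E|g(\alpha,Z)|^r$ near $\alpha_*$ for some $r>[8+d(1+s)]/(1-s)$. It is therefore contained in Theorem 1. For $s=0$, the case of least absolute deviations, the requirement $r>8+d$ becomes $r>4$.

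We keep the classical outline of Bahadur and Niemiro: localize by the law of the iterated logarithm, estimate the subgradient on a finite set, and trap the minimizer in a small ball. The inequality $e^x\le1+x+x^2$ also occurs in Niemiro's Lemma 5, where it is applied to truncated and recentered variables. Here no variable is truncated, so there is no truncation bias to estimate. His triangulations, his Lemma 6 and his uniform expansion (4.21) have no counterpart below. The only limit theorems we use are the Borel–Cantelli lemma, the strong law of large numbers and the law of the iterated logarithm.

## 4. Proofs

Translate the parameter so that $\alpha_*=0$, and set

$$\theta_n=-H^{-1}\frac{S_n}n,\qquad w(\alpha,z)=g(\alpha,z)-g(0,z)-H\alpha,\qquad W_n(\alpha)=\frac1n\sum_{i=1}^nw(\alpha,Z_i).$$

Averaging the first inequality in (2.1) over the sample gives

$$Q_n(\alpha)-Q_n(\beta)\ge(\alpha-\beta)^{\mathrm T}\big[H(\beta-\theta_n)+W_n(\beta)\big].\tag{4.1}$$

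Taking expectations instead shows that $\mathbf Eg(\beta,Z)$ is a subgradient of $Q$ at $\beta$, and so equals $\mathbf DQ(\beta)$ for $\beta$ near 0. In particular $\mathbf Eg(0,Z)=0$. Conditions (vii) and (viii) now yield

$$|\mathbf Ew(\beta,Z)|=O\big(|\beta|^{(3+s)/2}\big),\qquad\mathbf E|w(\beta,Z)|^2=O\big(|\beta|^{1+s}\big),\qquad\beta\to0.\tag{4.2}$$

The law of the iterated logarithm [Hartman and Wintner (1941)] states that $\limsup|\xi_1+\dots+\xi_n|/(2n\log\log n)^{1/2}=\sigma$ almost surely for centered iid variables $\xi_i$ with finite variance $\sigma^2$. It applies to each coordinate of $\theta_n$, since $r>2$. Hence there is a constant $M>0$ such that eventually

$$|\theta_n|\le\rho_n/2,\qquad\text{where }\ \rho_n=M\Big(\frac{\log\log n}n\Big)^{1/2}.\tag{4.3}$$

Define positive numbers $t_n$ and $\varepsilon_n$ by

$$t_n^2\rho_n^{1+s}=t_n\varepsilon_n=\frac{\log n}n.\tag{4.4}$$

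Then $\sqrt n\,\varepsilon_n=\rho_n^{(1+s)/2}(\log n)^{1/2}$, so (3.1) says exactly that $|\alpha_n-\theta_n|=O(\varepsilon_n)$. Up to logarithmic factors, $\varepsilon_n$ is $n^{-(3+s)/4}$ and $t_n$ is $n^{-(1-s)/4}$. The assumptions on $s$ and $r$ therefore give

$$1/n=o(\varepsilon_n),\qquad\varepsilon_n=o(\rho_n),\qquad t_nn^{1/r}\to0.\tag{4.5}$$

The first lemma is a form of the familiar local boundedness of subgradients [cf. Rockafellar (1970), Theorem 24.7].

**LEMMA 1.** *There are $\delta>0$ and a function $F$ with $\mathbf EF(Z)^r<\infty$ such that $|w(\beta,z)|\le F(z)$ for all $z$ and all $|\beta|\le\delta$.*

PROOF. Choose $\delta$ so that (iv) holds on the finite set $V=\{-2\delta,2\delta\}^d$. Given $z$ and $|\beta|\le\delta$, take $v\in V$ whose coordinates agree in sign with those of $g(\beta,z)$, so that $v^{\mathrm T}g(\beta,z)\ge2\delta|g(\beta,z)|$. By (2.1),

$$\delta|g(\beta,z)|\le(v-\beta)^{\mathrm T}g(\beta,z)\le(v-\beta)^{\mathrm T}g(v,z)\le3\delta\sqrt d\,|g(v,z)|.$$

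Thus we may take $F(z)=6\sqrt d\max_{v\in V}|g(v,z)|+\delta|H|$. □

Let $B_n$ be the set of points $\beta$ of the lattice $n^{-1}\mathbb Z^d$ with $|\beta|\le\rho_n$.

**LEMMA 2.** *There is a constant $C>0$ such that eventually $\max_{\beta\in B_n}|W_n(\beta)|\le C\varepsilon_n$.*

PROOF. Let $\beta$ range over $B_n$ and $u$ over the $2d$ signed coordinate vectors. Since $\rho_n\to0$, there are at most $n^d$ pairs $(\beta,u)$ for large $n$. For each pair put

$$X_i=t_nu^{\mathrm T}w(\beta,Z_i),\qquad\Pi_n(\beta,u)=\prod_{i=1}^n(1+X_i+X_i^2).$$

The product is positive, because $1+x+x^2>0$ for every real $x$. By (4.4), $t_n\rho_n^{(3+s)/2}=\rho_n(n^{-1}\log n)^{1/2}\le Mn^{-1}\log n$. So (4.2) and (4.4) provide a constant $A>0$ such that $\mathbf EX_1+\mathbf EX_1^2\le An^{-1}\log n$ for all large $n$ and all pairs. By independence,

$$\mathbf E\Pi_n(\beta,u)\le\Big(1+\frac{A\log n}n\Big)^n\le n^A.$$

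By Markov's inequality, the probability that some $\Pi_n(\beta,u)$ exceeds $n^{A+d+2}$ is at most $n^{-2}$. By the Borel–Cantelli lemma, eventually none does.

Next, Lemma 1, the strong law of large numbers and (4.5) show that almost surely, for large $n$,

$$\max_{\beta,\,u,\,i\le n}|X_i|\le t_n\Big(\sum_{i=1}^nF(Z_i)^r\Big)^{1/r}=O(t_nn^{1/r})\to0.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, eventually every pair satisfies

$$\frac{\log n}{\varepsilon_n}\,u^{\mathrm T}W_n(\beta)=\sum_{i=1}^nX_i\le\log\Pi_n(\beta,u)\le(A+d+2)\log n.$$

The lemma follows with $C=\sqrt d\,(A+d+2)$. □

PROOF OF THEOREM 1. Fix an outcome for which (4.3) and the bound of Lemma 2 hold for all large $n$. Let $\lambda=\min_{|e|=1}e^{\mathrm T}He>0$, fix $K>C/\lambda$, and let $U_n$ be the closed ball with center $\theta_n$ and radius $2K\varepsilon_n$.

Take any boundary point $\alpha=\theta_n+2K\varepsilon_ne$, $|e|=1$. Let $\beta$ be a point of $n^{-1}\mathbb Z^d$ nearest to the midpoint $\theta_n+K\varepsilon_ne$. The rounding error is at most $\sqrt d/n=o(\varepsilon_n)$, so both $\alpha-\beta$ and $\beta-\theta_n$ equal $K\varepsilon_ne+o(\varepsilon_n)$, uniformly in $e$. By (4.3) and (4.5), $\beta\in U_n\cap B_n$ for large $n$. Hence (4.1) and Lemma 2 give, for large $n$ and all $e$,

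$$Q_n(\alpha)-Q_n(\beta)\ge\big(\lambda K^2-CK-o(1)\big)\varepsilon_n^2>0.$$

Thus no boundary point minimizes $Q_n$ over $U_n$. Being finite and convex, $Q_n$ is continuous, so it attains its minimum over $U_n$ at an interior point, and this point is a global minimizer. The set of all global minimizers is convex, meets the interior of $U_n$ and misses its boundary. It therefore lies in $U_n$, and $|\alpha_n-\theta_n|\le2K\varepsilon_n$. □

## 5. Example

The following example, which is not needed for the proof, shows that the number $4/(1-s)$ in Theorem 1 cannot be replaced by a smaller one, even for $d=1$. We do not treat the boundary case $r=4/(1-s)$.

Fix $0\le s<1$. For $k\ge2$ let

$$p_k=\frac{4^{-k}}{k\log k},\qquad a_k=2^{k(1-s)/2}(k\log k)^{1/2},$$

and let $p_1=1-\sum_{k\ge2}p_k$, $a_1=0$. Take $Z=(Y,J)$ with independent components, where $Y$ is standard normal and $\mathbf P(J=k)=p_k$. With $\psi(x)=\min\{1,\max\{x-1,0\}\}$ and $z=(y,j)$, define

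$$g(\alpha,z)=\alpha-y+a_j\psi(2^j\alpha),\qquad f(\alpha,z)=\int_0^\alpha g(x,z)\,dx.$$

**PROPOSITION 1.** *This criterion satisfies* (i)–(iii) *and* (vi)–(viii), *as well as* (iv) *for every $0<r<4/(1-s)$. With probability* 1, *the representation* (3.1) *fails.*

PROOF. The function $g(\cdot,z)$ is continuous and increasing, which gives (i). The series $\sum p_ka_k^r$ converges for $0<r<4/(1-s)$, which gives (ii) and (iv). We have

$$\mathbf DQ(\alpha)=\alpha+\sum_kp_ka_k\psi(2^k\alpha),$$

and $\psi(2^k\alpha)=0$ unless $2^{-k}<\alpha$. Thus (iii) holds with $\alpha_*=0$. Since $p_ka_k\le2^{-k(3+s)/2}$ and $p_ka_k^2\le2^{-k(1+s)}$, summing geometric series gives (vi)–(viii) with $H=1$. The linear approximation $\theta_n$ is the sample mean $\bar Y_n$.

The events $E_k=\{J_i=k\text{ for some }4^{k-1}<i\le4^k\}$ are independent, with probabilities asymptotic to $3/(4k\log k)$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. Along any fixed infinite set of indices $n$, the event $\{\limsup\sqrt n\,\bar Y_n\ge4\}$ has probability at least $\mathbf P(Y\ge4)>0$, hence probability 1 by Kolmogorov's zero–one law. Conditioning on the sequence $(J_i)$, we find almost surely infinitely many $n=4^k$ for which $E_k$ occurs and $\bar Y_n\ge3\cdot2^{-k}$.

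For such $n$, the equation $\sum_{i\le n}g(\alpha_n,Z_i)=0$ implies $\bar Y_n-\alpha_n\ge a_k\psi(2^k\alpha_n)/n$. If $\alpha_n\ge2\cdot2^{-k}$, the right side is $a_k/n$. Otherwise $\bar Y_n-\alpha_n\ge2^{-k}$. In both cases

$$\sqrt n\,(\bar Y_n-\alpha_n)\ge\min\big\{1,\ n^{-(1+s)/4}(k\log k)^{1/2}\big\}.$$

The ratio of this lower bound to the rate in (3.1) is of order $(\log\log n)^{(1-s)/4}$, which tends to infinity. □
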